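# The Eigengap Is an Additive Cost in Distributed PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the communication needed to compute the leading principal component of bounded $d$-dimensional samples that are split arbitrarily among $N$ agents. The incremental method of Wang et al. (2023) sends $\mathcal O(N\Delta^{-2}\log(1/\epsilon))$ vectors, where $\Delta$ is the eigengap, and its authors suggested that the factor $\Delta^{-2}$ is fundamental. We show that $\Delta^{-2}$ is indeed the critical quantity, but that it adds to the dimension instead of multiplying it. On every connected network, a randomized single-token method needs only $\tilde{\mathcal O}(N(1+(d\Delta^2)^{-1/5})\log(1/\epsilon))$ vectors. The eigengap therefore costs only logarithmic factors once $d\ge\Delta^{-2}$. This threshold is sharp up to logarithms: on a ring, every protocol with messages of $\tilde{\mathcal O}(d)$ bits needs $\tilde\Omega(N\min\{(d\Delta^2)^{-1/6},\sqrt d\})$ of them, whatever it computes or transmits. Randomness is essential, since deterministic, globally convergent PCA takes $\tilde\Theta(N\min\{d,1/\Delta\})$ such messages on every network.

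## 1 INTRODUCTION

Suppose that $N$ agents form a connected network and that agent $i$ stores $n_i$ samples as the columns of $X_i\in\mathbb R^{d\times n_i}$. With $n=\sum_i n_i$, distributed principal component analysis (PCA) is the problem

$$\max_{\|w\|=1} w^\top Aw,\qquad A:=\frac1n\sum_{i=1}^N X_iX_i^\top. \tag{1}$$

The samples have norm at most one, and nothing is assumed about how they are divided. We write $\lambda_1>\lambda_2\ge\cdots$ for the eigenvalues of $A$, $v_1$ for its leading eigenvector, and $\Delta$ for a lower bound on $\lambda_1-\lambda_2$. The error of a unit vector is $\mathcal E(w):=1-\langle w,v_1\rangle^2$.

Wang et al. (2023) solve Problem (1) by passing a token of size $\mathcal O(d)$ through the network. From a warm start, their IARG-PCA method reaches error $\epsilon$ after $\mathcal O(N\Delta^{-2}\log(1/\epsilon))$ messages. They asked whether $N/\Delta$ is achievable, and observed that $\Delta^{-2}$ appears in all the incremental methods they compared. Later work has lowered the power of $1/\Delta$. The underlying question has remained: *how much communication does a small eigengap force, when agents may send anything they like?*

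### 1.1 Our Contributions

The notation $\tilde{\mathcal O},\tilde\Omega,\tilde\Theta$ hides factors polylogarithmic in $N$, $d$ and $1/\Delta$.

- **Communication without a polynomial price for the gap.** We give a globally convergent method that uses $\tilde{\mathcal O}(N(1+(d\Delta^2)^{-1/5})\log(1/\epsilon))$ messages of $d$ numbers (Theorem 1). The polynomial factor *decreases* with the dimension and disappears at $d=\Delta^{-2}$. The same method solves PCA on an arbitrarily ordered stream in $\tilde{\mathcal O}(\log(1/\epsilon))$ passes with $\tilde{\mathcal O}(d+\Delta^{-2})$ words of memory.
- **The threshold is sharp for all protocols.** On a ring, $\tilde{\mathcal O}(N)$ messages of $B\ge d$ bits suffice if and only if $B=\tilde\Omega(\min\{d^2,\Delta^{-2}\})$ (Theorem 2 and Corollary 1). The lower bound makes no span or oracle assumption. It follows from an information recursion that we derive from an affine isoperimetric inequality.
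- **The deterministic complexity.** Without randomness or a warm start, the optimal number of messages is $\tilde\Theta(N\min\{d,1/\Delta\})$ on every network (Theorem 3). For $d\ge 1/\Delta$, the bound that Wang et al. hoped for is thus the limit of deterministic global methods. For $d\ge\Delta^{-2}$, randomness saves the entire factor $1/\Delta$.

Table 1: Messages of size $\tilde{\mathcal O}(d)$ for Problem (1), with logarithms omitted.

| | Messages | Scope |
|---|---|---|
| IARG-PCA (Wang et al., 2023) | $N/\Delta^2$ | deterministic, local |
| GRASSIA (Wang et al., 2026) | $N/\Delta$ | deterministic, local |
| Lanczos method | $N/\Delta^{1/3}$ | randomized, global |
| **Theorem 1** | $N(1+(d\Delta^2)^{-1/5})$ | randomized, global |
| **Theorem 2** (lower bound) | $N\min\{(d\Delta^2)^{-1/6},\sqrt d\}$ | all protocols, ring |
| **Theorem 3** (tight) | $N\min\{d,1/\Delta\}$ | deterministic, global |

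### 1.2 Related Works

**Iterative Algorithms for Distributed PCA:** Wang et al. (2026) improve IARG-PCA to a local rate linear in $1/\Delta$ and extend it to subspaces. Consensus methods (Ye and Zhang, 2021; Aguié et al., 2026) and quantized methods (Alimisis et al., 2021) also pay a power of $1/\Delta$. So does the Lanczos method. As at most $2/\lambda_1$ eigenvalues exceed $\lambda_1/2$, the usual outlier argument (Axelsson and Lindskog, 1986) bounds its number of products by $\tilde{\mathcal O}(\min\{\sqrt{\lambda_1/\Delta},1/\lambda_1\})\le\tilde{\mathcal O}(\Delta^{-1/3})$. Theorem 1 improves this whenever $d>\Delta^{-1/3}$. For smaller $d$, sending $A$ itself is cheaper than either.

Our outer loop is the shift-and-invert scheme of Garber and Hazan (2015) and Garber et al. (2016). Garber et al. (2017) precondition it with one agent's data, which requires i.i.d. samples.

**Sketching Algorithms for PCA:** The closest upper bound is that of Boutsidis et al. (2016), who, improving on Kannan et al. (2014), separate the dimension from the accuracy in low-rank approximation. For Problem (1) their guarantee gives $\mathcal O(d)+\mathrm{poly}(1/(\Delta\epsilon))$ words per agent in a star. We obtain linear convergence, the sharp term $\Delta^{-2}$, and a trade-off below the threshold. Frequent Directions (Liberty, 2013) is deterministic and needs $\mathcal O(d/\Delta)$ words for constant error.

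Our preconditioner uses known tools: Hadamard sketches of matrix products (Cohen et al., 2016), feature sketches as preconditioners for Gram matrices (Avron et al., 2017), subspace iteration (Halko et al., 2011), and two-level subspace correction (Xu, 1992).

**Lower Bounds:** Simchowitz et al. (2018) and Braverman et al. (2020) bound the number of matrix–vector products. Arjevani and Shamir (2015) bound communication rounds under restrictions on local operations. These results do not cover general messages, and Theorem 1 shows that the distinction matters. Unrestricted bounds are known for one pass (Dagan et al., 2019; Price and Xun, 2024) and for deterministic approximation of the *whole* covariance (Huang et al., 2017). Klartag and Regev (2011) used the spherical Radon transform for a different communication problem.

## 2 ALGORITHM DEVELOPMENT

Put $Z:=n^{-1/2}[X_1,\dots,X_N]$, so that $A=ZZ^\top$, and let $K:=Z^\top Z$. For a shift $\lambda>\lambda_1$,

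$$(\lambda I-A)^{-1}r=\lambda^{-1}\big(r+Z(\lambda I-K)^{-1}Z^\top r\big). \tag{2}$$

Shift-and-invert reduces PCA to a few such solves. Preconditioning them with the large eigenvectors of $A$ would require communicating about $d/\lambda_1$ numbers, which can be $d/\Delta$.

The Gram matrix $K$ is cheaper to precondition. It is preserved to within $\delta$ by a sketch $S$ that reduces the samples to about $\lambda_1/\delta^2$ coordinates. The sketched covariance $\hat A:=SAS^\top$ has only about $1/\lambda_1$ large eigenvalues. Their eigenvectors take about $\delta^{-2}$ numbers to describe, whatever $\lambda_1$ and $d$ are.

Pad $d$ to a power of two and take $S:=\sqrt{d/m}\,RH\Xi$. Here $\Xi$ is diagonal with independent random signs, $H$ is the orthogonal Hadamard matrix, and $R$ selects $m$ coordinates uniformly with replacement. Let $Q$ have orthonormal columns whose span nearly contains the leading eigenspace of $\hat A$. With $\mu:=\lambda+2\delta$, define

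$$W:=Q(\mu I-Q^\top\hat AQ)^{-1}Q^\top+\mu^{-1}I,\qquad P:=I+Z^\top S^\top WSZ. \tag{3}$$

We apply the heavy-ball method to $(\lambda I-K)\alpha=Z^\top r$ with preconditioner $P/\mu$. Its iterates have the form $\alpha_j=Z^\top u_j$, where $u_{-1}=u_0=0$ and

$$u_{j+1}=u_j+\frac{\eta}{\mu}(I+S^\top WSA)\big(r-(\lambda I-A)u_j\big)+\beta(u_j-u_{j-1}). \tag{4}$$

The parameters are

$$a:=\frac{\Delta}{150\delta},\qquad \eta:=\frac4{(\sqrt2+\sqrt a)^2},\qquad \beta:=\Big(\frac{\sqrt2-\sqrt a}{\sqrt2+\sqrt a}\Big)^2.$$

We set $\mathrm{Solve}_\lambda(r):=(r+Au_J)/\lambda$, with $J$ given by Lemma 3 below. Each step of (4) needs two products with $A$, and no vector in $\mathbb R^n$ is ever formed.

**Algorithm 1** Sketch-preconditioned Riemannian gradient method

**Input:** $\Delta$, a sketch accuracy $\delta\in[\Delta,1]$, a target error $\epsilon$ and a failure probability $p$. Put $\rho=2\ln(8d/p)$, $\theta=p/(4\sqrt d)$ and $q=\lceil\log_2(2/\theta)\rceil$.

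1. Draw $w^0$ uniformly from the sphere, and set $\ell\leftarrow2\|A^qw^0\|^{1/q}$.
2. If $\ell\le\delta$, set $S=0$. Otherwise:
   - Draw $S$ with $m=\lceil2\rho^2\ell/\delta^2\rceil$ rows.
   - Draw a standard Gaussian $\Omega\in\mathbb R^{m\times b}$ with $b=\lceil64\rho/\ell\rceil$.
   - Let $Q$ be an orthonormal basis of the range of $\hat A^s\Omega$, with $s$ as in Lemma 1, and compute $Q^\top\hat AQ$.
3. Set $\lambda\leftarrow2$ and repeat:
   - Apply $\mathrm{Solve}_\lambda$ to $w^0$ successively $q$ times. Call the result $u$, and set $\hat h\leftarrow\|u\|^{-1/q}$.
   - If $\hat h\le\Delta/2$, leave the loop. Otherwise set $\lambda\leftarrow\lambda-\hat h/4$.
4. Starting from $w=w^0$, repeat $\lceil3\ln(1/(\theta\sqrt\epsilon))\rceil$ times, and then output $w$:
$$\tilde w\leftarrow w+\mathrm{Solve}_\lambda\big((I-ww^\top)Aw\big),\qquad w\leftarrow\tilde w/\|\tilde w\|.$$

### 2.1 Distributed Implementation

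A *tour* takes a token from a fixed agent through all the others and back. It uses at most $2N-2$ messages on any connected network. The fixed agent runs Algorithm 1.

Suppose that a message holds $B\ge d$ numbers. A product $Au$ takes one tour to distribute $u$ and one to accumulate the vectors $X_iX_i^\top u$. A *block product* $\hat AY=n^{-1}\sum_i(SX_i)(SX_i)^\top Y$, with $Y\in\mathbb R^{m\times b}$, takes $2\lceil mb/B\rceil$ tours in the same way. The sketch is described by $d+m$ numbers and is distributed once. Only one link is active at a time, and neither a clock nor shared randomness is needed.

## 3 MAIN RESULTS

We use the data assumptions of Wang et al. (2023), normalized to unit radius.

**Assumption 1.** *Every sample has norm at most one. In particular, $\operatorname{tr}A\le1$.*

**Assumption 2.** *$\lambda_1-\lambda_2\ge\Delta$ for a known $\Delta\in(0,1]$.*

Throughout, $c$ and $C$ denote positive absolute constants.

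**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Let $\epsilon,p\in(0,1/2]$ and $\mathcal L:=\log(2d/(\Delta p))$. With probability at least $1-p$, Algorithm 1 returns $w$ with $\mathcal E(w)\le\epsilon$ after*

- *$\mathcal O(\mathcal L)$ block products of size $\mathcal O(\mathcal L^3/\delta^2)$, and*
- *$\mathcal O\big(\sqrt{\delta/\Delta}\,(\mathcal L^3+\mathcal L\log(1/\epsilon))\big)$ products with $A$.*

*In particular, with messages of $B\ge d$ numbers and $\delta=\max\{\Delta,(\Delta/B^2)^{1/5}\}$, the number of messages on any connected network is*

$$\mathcal O\Big(N\big(1+(B\Delta^2)^{-1/5}\big)\big(\mathcal L^4+\mathcal L\log(1/\epsilon)\big)\Big).$$

Theorem 1 is stated in exact arithmetic. Appendix A.4 shows that $\mathcal O(\mathcal L^2+\log(N/\epsilon))$ bits per transmitted number suffice.

For the lower bounds, a *$B$-bit protocol* runs in time steps. At each step any agent may send a string of at most $B$ bits to any neighbor. Its actions are arbitrary measurable functions of its data, the messages it has received, the time and shared randomness. One designated agent gives the output. The cost is the worst-case total number of messages.

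We require that $N$ and the number of steps be at most $2^B$, so that addresses and timing cannot carry unlimited information. Token, gossip and asynchronous methods all fit this model.

**Theorem 2.** *Let $N\ge4$, $B\ge d$, and*

$$\Gamma:=\min\big\{(B\Delta^2)^{-1/6},\ d/\sqrt B\big\}\ge C.$$

*Suppose that a $B$-bit protocol on the ring achieves $\mathcal E(w)\le1/2$ with probability at least $2/3$ whenever Assumptions 1 and 2 hold. Then its cost is at least $cN\Gamma$.*

**Corollary 1.** *Fix the error and the failure probability at constants, and let $B\ge d$. Problem (1) can be solved on the ring with $\tilde{\mathcal O}(N)$ messages of $B$ bits if and only if $B\ge\min\{d^2,\Delta^{-2}\}$, up to polylogarithmic factors in $B$. The same threshold governs the memory of streaming algorithms with polylogarithmically many passes.*

*Proof.* For sufficiency, take $\delta=\Delta$ in Theorem 1, or accumulate $A$ itself. In a stream, every product or block product is one pass. Necessity follows from Theorem 2, because a streaming algorithm is a ring protocol whose token is its memory. ∎

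**Theorem 3.** *Let $N\ge2$, $d\ge C$ and $\Delta\le1/40$, and take any connected network. Suppose that a deterministic $B$-bit protocol achieves $\mathcal E(w)<1/2$ whenever Assumptions 1 and 2 hold. Then its cost is at least*

$$c\,\frac{Nd}{B}\min\{d,1/\Delta\}.$$

*Conversely, error $\epsilon\le 1/2$ is attained deterministically with $\mathcal O(N\min\{d,\Delta^{-1}\log(1/\epsilon)\})$ messages of $d$ numbers.*

**Remark 1.** Our hard instances give all agents equally many samples and are described by their local covariances. Any positive semidefinite matrix $\sum_j\sigma_ju_ju_j^\top$ of trace at most one is admissible. It is the covariance of the samples $\sum_j\pm\sqrt{\sigma_j}\,u_j$, with signs taken from the rows of a Hadamard matrix and their negatives. These $\mathcal O(d)$ samples are centered and have norm at most one.

## 4 PROOF OF THEOREM 1

We first control the sketch, then the preconditioner, and finally the outer loop.

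### 4.1 Bounding the Sketching Error

Write $\hat K:=Z^\top S^\top SZ$. It has the same nonzero eigenvalues as $\hat A$.

**Lemma 1.** *For a suitable $s=\mathcal O(\mathcal L)$, the following hold with probability at least $1-p$.*

1. *$|\langle w^0,v_1\rangle|\ge\theta$ and $\lambda_1\le\ell\le2\lambda_1$.*
2. *$\|\hat K-K\|\le\delta$.*
3. *If $\ell>\delta$, let $\mathcal V$ be the span of the eigenvectors of $\hat A$ with eigenvalue above $\ell/4$. Then $\|(I-QQ^\top)x\|^2\le(\delta/4)\|x\|^2$ for all $x\in\mathcal V$.*

The proof is in Appendix A.1. We condition on this event, after which the argument is deterministic.

### 4.2 Bounding the Condition Number

**Lemma 2.** *For every $\lambda\in[\lambda_1+\Delta/8,\,2]$, the eigenvalues of $\mu^{-1}P(\lambda I-K)$ lie in $[a,2]$.*

*Proof.* Suppose first that $\ell>\delta$. Let $G:=\mu I-\hat A$, so that $\delta I\preceq G\preceq\mu I\preceq4I$. We claim that

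$$\tfrac16G^{-1}\preceq W\preceq2G^{-1}. \tag{5}$$

Each of the two terms of $W$ is at most $G^{-1}$, which gives the upper bound.

For the lower bound, let $x=y+z$ with $y$ in the range of $Q$. By Cauchy–Schwarz, $\langle f,x\rangle^2\le(f^\top Wf)(y^\top Gy+\mu\|z\|^2)$ for every $f$. Taking $f=W^{-1}x$ gives

$$x^\top W^{-1}x\le y^\top Gy+\mu\|z\|^2.$$

Split $x=x_1+x_2$ with $x_1\in\mathcal V$ and $x_2\perp\mathcal V$, and put $e:=(I-QQ^\top)x_1$. Lemma 1 gives $\mu\|e\|^2\le x_1^\top Gx_1$. Since $\ell/4\le\mu/2$, we also have $\mu\|x_2\|^2\le2x_2^\top Gx_2$. The choice $y=x_1-e$, $z=x_2+e$ yields

$$y^\top Gy\le4x_1^\top Gx_1,\qquad \mu\|z\|^2\le2x_1^\top Gx_1+4x_2^\top Gx_2.$$

The sum is at most $6x^\top Gx$, which proves (5).

The identity $\mu(\mu I-\hat K)^{-1}=I+Z^\top S^\top G^{-1}SZ$ now gives

$$\tfrac16(\mu I-\hat K)^{-1}\preceq P/\mu\preceq2(\mu I-\hat K)^{-1}.$$

This also holds trivially when $S=0$. Finally, Lemma 1 and $\lambda I-K\succeq(\Delta/8)I$ imply

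$$\lambda I-K\preceq\mu I-\hat K\preceq\lambda I-K+3\delta I\preceq(25\delta/\Delta)(\lambda I-K).$$

The last two displays prove the lemma. ∎

**Lemma 3.** *Let $\xi:=\theta/(8q)$. For a suitable $J=\mathcal O(\sqrt{\delta/\Delta}\,\mathcal L)$, every $\lambda$ as in Lemma 2 and every $r$ satisfy*

$$\|\mathrm{Solve}_\lambda(r)-(\lambda I-A)^{-1}r\|\le\xi\|r\|.$$

The proof is in Appendix A.2.

### 4.3 Counting the Messages

**Lemma 4.** *Step 3 uses only shifts in $[\lambda_1+\Delta/8,2]$. It stops after $\mathcal O(\log(2/\Delta))$ repetitions, with $\lambda\le\lambda_1+\Delta$. Each iteration of Step 4 multiplies the tangent of the angle between $w$ and the line of $v_1$ by at most $5/7$.*

The proof is in Appendix A.3. The initial tangent is at most $1/\theta$, so the output has $\mathcal E(w)\le\epsilon$.

Steps 3 and 4 make $\mathcal O(\mathcal L^2+\log(1/\epsilon))$ calls to Solve, each costing $\mathcal O(J)$ products. Step 2 makes $s+1$ block products of size $mb=\mathcal O(\rho^3/\delta^2)$. This proves the first statement of Theorem 1.

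For the stated $\delta$, both $\sqrt{\delta/\Delta}$ and $1/(B\delta^2)$ are at most $\max\{1,(B\Delta^2)^{-1/5}\}$. The message bound follows from Section 2.1. ∎

## 5 PROOF OF THEOREM 2

Let $2\le k<D$, and let $v$ be uniform on $\mathbb S^{D-1}$. Given $v$, let $U$ and $V$ be independent uniformly random $k$-dimensional subspaces containing $v$. Alice holds $U$, Bob holds $V$, and they must find $\pm v$. We show that when $k$ is slightly below $D/2$, their information about $v$ can grow only slowly from one message to the next.

### 5.1 Bounding the Information in One Message

All measures on spheres and Grassmannians are uniform probability measures, and logarithms are natural. We use the Busemann–Straus–Grinberg inequality (Grinberg, 1991; see Gardner, 2007, for Borel sets). For a bounded Borel set $F\subset\mathbb R^D$ and a uniform $k$-dimensional subspace $U$,

$$\mathbb E\,\big(\mathrm{vol}_k(F\cap U)/\omega_k\big)^D\le\big(\mathrm{vol}_D(F)/\omega_D\big)^k,$$

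where $\omega_j$ is the volume of the unit ball of $\mathbb R^j$.

For bounded $f\ge0$ on the sphere, let $\mathcal Rf(U)$ be its mean over the unit sphere of $U$. Taking $F$ to be the star-shaped set with radial function $f^{1/k}$ gives $\|\mathcal Rf\|_D\le\|f\|_{D/k}$.

Let $\mathcal A$ be a set of subspaces of measure $|\mathcal A|$, and put $f_{\mathcal A}(v):=\Pr(U\in\mathcal A\mid v)$. By Hölder's inequality,

$$\int f_{\mathcal A}\,f=\int_{\mathcal A}\mathcal Rf\le|\mathcal A|^{1-1/D}\|f\|_{D/k}.$$

By duality,

$$\|f_{\mathcal A}\|_{D/(D-k)}\le|\mathcal A|^{1-1/D}. \tag{6}$$

Fix a deterministic two-party protocol with a fixed order of speakers and at most $e^L$ transcripts. The inputs consistent with the first $t$ messages $\Pi_t$ form a rectangle $\mathcal A_t\times\mathcal B_t$. Define

$$\alpha_t:=\mathbb E\log\frac{f_{\mathcal A_t}(v)}{|\mathcal A_t|},\qquad \beta_t:=\mathbb E\log\frac{f_{\mathcal B_t}(v)}{|\mathcal B_t|}.$$

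Let $\mathbb P_t$ be the law of $(v,\Pi_t)$. Let $\mathbb Q_t$ be its law when $v,U,V$ are instead independent and uniform. A transcript has conditional probability $f_{\mathcal A_t}(v)f_{\mathcal B_t}(v)$ under $\mathbb P_t$, and $|\mathcal A_t||\mathcal B_t|$ under $\mathbb Q_t$. Hence

$$\mathrm{KL}(\mathbb P_t\|\mathbb Q_t)=\alpha_t+\beta_t. \tag{7}$$

**Lemma 5.** *For every $t$, we have $(k-1)\alpha_t\le(D-k)\beta_t+L$. The same holds with $\alpha_t$ and $\beta_t$ exchanged.*

*Proof.* Let $h:=\mathbb E\log(1/f_{\mathcal A_t}(v))$. Since $f_{\mathcal B_t}\le1$, we have $0\le h\le H(\Pi_t\mid v)\le L$, where $H$ is Shannon entropy. Also $\mathbb E\log(1/|\mathcal A_t|)=\alpha_t+h$, and this is finite because there are finitely many transcripts. Put

$$\Psi:=\frac D{D-k}\log\frac{f_{\mathcal A_t}(v)}{|\mathcal A_t|^{1-1/D}}.$$

By (6), $\mathbb E_{\mathbb Q_t}e^\Psi\le1$. The Donsker–Varadhan inequality and (7) therefore give

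$$\frac{D\alpha_t-(\alpha_t+h)}{D-k}=\mathbb E_{\mathbb P_t}\Psi\le\alpha_t+\beta_t.$$

Rearranging proves the claim. ∎

### 5.2 Solving the Recurrence

**Lemma 6.** *Let $T\ge4$, $D\ge CT$ and $k=\lfloor(1-1/T)D/2\rfloor$. Suppose that $\Pi_T$ determines a vector $\hat v$ in the unit ball with $|\langle\hat v,v\rangle|\ge0.6$ with probability at least $1/2$. Then $TL\ge cD^2$.*

*Proof.* We have $k-1\ge D/3$ and $(D-k)/(k-1)\le1+4/T$. A message from Alice leaves $\mathcal B_t$, and hence $\beta_t$, unchanged. A message from Bob leaves $\alpha_t$ unchanged. By Lemma 5, the quantity $x_t:=\max\{\alpha_t,\beta_t,0\}$ satisfies $x_0=0$ and

$$x_{t+1}\le(1+4/T)x_t+3L/D.$$

Thus $\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\le6e^4TL/D$.

Under $\mathbb Q_T$, the vector $v$ is independent of $\hat v$, so the success event has probability at most $2e^{-0.18D}$. Data processing gives $\mathrm{KL}(\mathbb P_T\|\mathbb Q_T)\ge0.09D-2$. Comparing the two bounds proves the lemma. ∎

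### 5.3 Embedding the Instance in a Ring

Write $P_U$ for the orthogonal projector onto $U$.

**Lemma 7.** *Let $k$ be as in Lemma 6 and $D\ge CT^2$. With probability at least $0.95$, the matrix $P_U+P_V$ has leading eigenvector $v$ and eigengap at least $1/(144T^2)$.*

The proof is in Appendix A.5.

Take a protocol of cost $M$. Put $T:=\lceil160M/N\rceil+4$ and $D:=\lceil C_1T\sqrt B\rceil$, where $C_1$ is a large constant. Suppose for contradiction that $T\le c_1\Gamma$, where $c_1$ is small in terms of $C_1$. Since $\Gamma\le d/\sqrt B\le\sqrt B$, we then have

$$D\le d,\qquad D\ge CT^2,\qquad 1152\,T^2D\,\Delta\le1.$$

**The instance.** Embed $\mathbb R^D$ in $\mathbb R^d$. Give the covariance $P_U/D$ to an arc of $\lfloor N/4\rfloor\ge N/8$ agents. Give $P_V/D$ to an opposite arc of the same size, and zero to the other agents. Assumption 1 holds by Remark 1. By Lemma 7, with probability at least $0.95$ the eigengap is at least $1/(1152T^2D)\ge\Delta$ and $v_1=\pm v$.

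**The cut.** There are at least $N/4$ edge-disjoint two-edge cuts separating the arcs. A uniformly chosen one is crossed by at most $80M/N$ messages with probability at least $0.95$. We can therefore fix a cut and the shared randomness so that, with probability above $1/2$, this bound holds and the output satisfies $\langle w,v\rangle^2\ge1/2$.

**The simulation.** Alice and Bob simulate the two sides of the cut in stages. In a stage, each announces the time and contents of the next messages that their side would send across the cut if it heard nothing further. They then advance to the earlier of the two times. Each announcement takes $\mathcal O(B)$ bits, and every stage except the last accounts for a crossing message. They abort if the bound $80M/N$ is exceeded.

The owner of the output finally sends its first $D$ coordinates, rounded to a $0.1$-net of the unit ball. This takes $\mathcal O(D)\le\mathcal O(B)$ bits.

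The resulting protocol has at most $T$ messages and $L=\mathcal O(TB)$. Since $1/\sqrt2-0.1>0.6$, Lemma 6 gives $D^2=\mathcal O(T^2B)$, which is false for large $C_1$. Hence $T>c_1\Gamma$, and so $M\ge cN\Gamma$ once $\Gamma\ge C$. ∎

## 6 PROOF OF THEOREM 3

The upper bound combines known methods. With $\lceil4/\Delta\rceil$ vectors, Frequent Directions (Liberty, 2013) computes in one pass a matrix $\tilde A$ with $0\preceq A-\tilde A\preceq(\Delta/2)I$. Its leading eigenvector $w$ satisfies

$$\Delta\,\mathcal E(w)\le\lambda_1-w^\top Aw\le\Delta/2.$$

The power method then finishes in $\mathcal O(\Delta^{-1}\log(1/\epsilon))$ tours. Alternatively, $d$ tours accumulate $A$.

For the lower bound, we plant a new leading direction without changing the transcript. The difficulty is to plant *exactly one*, so that the new input still has an eigengap.

### 6.1 Planting One Direction

Fix a small absolute constant $\tau>0$. Put $D:=d-1$ and $r:=\lfloor\min\{\tau^2D,1/(40\Delta)\}\rfloor\ge1$. Let $G_1,\dots,G_N$ be independent standard Gaussian $D\times r$ matrices. Define $F(G):=GG^\top/D$ if $\|G\|^2\le4D$, and $F(G):=0$ otherwise. Agent $i$ receives the covariance

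$$\frac1{5r}\begin{pmatrix}3/4&0\\0&F(G_i)\end{pmatrix}, \tag{8}$$

whose trace is at most one.

Let $\Pi$ list all messages with their times and addresses, followed by one bit that records whether the output has $\langle w,e_1\rangle^2>1/2$. The inputs with a given $\Pi$ form a product set. For a protocol of cost $M$, we have $H(\Pi)=\mathcal O(MB+1)$.

Let $Y_i:=\sqrt{1-\tau^2}\,G_i+\tau E_i$, with fresh independent standard Gaussian matrices $E_i$. Let $x\sim\mathcal N(0,I_D)$ be independent of everything so far.

**Lemma 8.** *Suppose that $H(\Pi)\le\tau^4NrD/2$. Then there are an index $j$ and random matrices $G_1',\dots,G_N'$ with the following properties. Each $G_i'$ is marginally standard Gaussian, and the input $(G'_i)_i$ almost surely produces the same $\Pi$. Moreover, if $\hat Y_i$ denotes $Y_i$ with its $j$th column replaced by $x$, then in spectral norm*

$$\frac1N\sum_i\mathbb E\|G_i'-\hat Y_i\|^2=\mathcal O(\tau^2D).$$

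*Proof.* Write $\mathrm{KL}(\cdot)$ and $\mathcal I(\cdot)$ for entropy and Fisher information relative to the standard Gaussian. We use three classical facts (see Bakry et al., 2014):

- The logarithmic Sobolev inequality, $\mathrm{KL}\le\mathcal I/2$.
- Talagrand's inequality: the squared 2-Wasserstein distance to the Gaussian is at most $2\,\mathrm{KL}$.
- Along the Ornstein–Uhlenbeck flow, $\frac{d}{dt}\mathrm{KL}=-\mathcal I$, and $\mathcal I$ is nonincreasing.

Given $\Pi$, the $G_i$ are independent. Their conditional laws $\nu_i$ therefore satisfy $\sum_i\mathbb E\,\mathrm{KL}(\nu_i)=H(\Pi)$. The conditional law $\tilde\nu_i$ of $Y_i$ arises from $\nu_i$ by running the flow for a time at least $\tau^2/2$. Thus $\mathcal I(\tilde\nu_i)\le2\,\mathrm{KL}(\nu_i)/\tau^2$.

Let $\pi_{ij}$ be the law of column $j$ of $Y_i$, given $\Pi$ and *all the other columns* of $Y_i$. Its score is the $j$th block of the score of $\tilde\nu_i$. Hence

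$$\sum_{i,j}\mathbb E\,\mathrm{KL}(\pi_{ij})\le\frac12\sum_i\mathbb E\,\mathcal I(\tilde\nu_i)\le\frac{H(\Pi)}{\tau^2}.$$

Choose $j$ with $N^{-1}\sum_i\mathbb E\,\mathrm{KL}(\pi_{ij})\le\tau^2D/2$.

For each $i$, transport the common vector $x$ optimally to a vector $y_i$ with law $\pi_{ij}$. Talagrand's inequality gives $N^{-1}\sum_i\mathbb E\|y_i-x\|^2\le\tau^2D$.

Let $Y_i'$ be $Y_i$ with column $j$ replaced by $y_i$. Draw $G_i'$ from the conditional law of $G_i$ given $\Pi$ and $Y_i=Y_i'$. For each $i$, the triple $(\Pi,Y_i',G_i')$ has the same law as $(\Pi,Y_i,G_i)$. In particular, $G_i'$ lies in the $i$th factor of the product set, so the transcript is unchanged.

Finally, $\mathbb E\|G_i'-Y_i'\|^2=\mathbb E\|G_i-Y_i\|^2=\mathcal O(\tau^2D)$ and $\|Y_i'-\hat Y_i\|=\|y_i-x\|$. The triangle inequality completes the proof. ∎

### 6.2 Bounding the Two Eigengaps

Suppose that the hypothesis of Lemma 8 holds. A standard Gaussian matrix $G$ with $D$ rows and at most $2r$ columns satisfies $\mathbb E(\|G\|^2/D-1)_+=\mathcal O(\tau)$, by (9) in the appendix and $1\le r\le\tau^2D$.

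An average over agents is also an average over pairs of distinct agents. By convexity,

$$\mathbb E\Big(\Big\|\frac1{ND}\sum_iG_iG_i^\top\Big\|-\frac12\Big)_+=\mathcal O(\tau),$$

and the same holds for the $Y_i$. Lemma 8, Cauchy–Schwarz and the bound on $\|G\|$ also give

$$\mathbb E\Big\|\frac1N\sum_iF(G_i')-\frac1{ND}\sum_i\hat Y_i\hat Y_i^\top\Big\|=\mathcal O(\tau).$$

The last average equals $xx^\top/D+\Sigma$, where $0\preceq\Sigma\preceq(ND)^{-1}\sum_iY_iY_i^\top$. Its first eigenvalue is at least $\|x\|^2/D$, and its second is at most $\|\Sigma\|$. Moreover, $\mathbb E\big|\|x\|^2/D-1\big|=\mathcal O(\tau)$.

For small enough $\tau$, Markov's and Weyl's inequalities show that with positive probability both of the following hold:

- $N^{-1}\sum_iF(G_i)$ has norm at most $5/8$.
- $N^{-1}\sum_iF(G_i')$ has first eigenvalue at least $7/8$ and second eigenvalue at most $5/8$.

By (8), both inputs then have eigengap at least $1/(40r)\ge\Delta$. The leading eigenvector is $e_1$ for the first input and is orthogonal to $e_1$ for the second. A correct protocol would give them different last bits of $\Pi$, which is a contradiction.

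Hence $H(\Pi)>\tau^4NrD/2$, which yields $MB\ge cNd\min\{d,1/\Delta\}$. ∎

## 7 CONCLUSION & DISCUSSION

For bounded samples, the communication price of the eigengap is governed by $d\Delta^2$. Above the threshold $d=\Delta^{-2}$, a randomized token solves PCA in polylogarithmically many tours. Polynomially below it, no protocol on a ring can do so, unless $d$ is so small that the covariance itself can be sent. Deterministic global methods pay $\min\{d,1/\Delta\}$ in every regime.

The threshold and the deterministic complexity are tight up to logarithms. The randomized cost below the threshold is not: for $\Delta^{-1/2}\le d\le\Delta^{-2}$, we only place the exponent of $1/(d\Delta^2)$ between $1/6$ and $1/5$. Theorem 2 counts messages, so it does not bound the total number of bits in a protocol that sends very many short ones. We have not optimized logarithmic factors or run experiments. Extending the results to several principal components is another open problem.

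# Appendix

## A MISSING PROOFS

We use the following bound of Davidson and Szarek (2001). For a standard Gaussian $m_1\times m_2$ matrix with $m_1\ge m_2$, each of the inequalities

$$\sigma_{\min}\ge\sqrt{m_1}-\sqrt{m_2}-t,\qquad \sigma_{\max}\le\sqrt{m_1}+\sqrt{m_2}+t \tag{9}$$

fails with probability at most $e^{-t^2/2}$.

### A.1 Proof of Lemma 1

**Part 1.** We have $\Pr(|\langle w^0,v_1\rangle|<\theta)\le\theta\sqrt d=p/4$. Outside this event, $\theta\lambda_1^q\le\|A^qw^0\|\le\lambda_1^q$. Since $\theta\ge2^{-q}$, the bounds on $\ell$ follow.

**Part 2.** If $\ell\le\delta$, then $\|\hat K-K\|=\lambda_1\le\delta$. Assume that $\ell>\delta$.

Each row $y_j$ of $H\Xi Z$ is a Rademacher sum of vectors whose squared norms add up to $\operatorname{tr}A/d\le1/d$. Hoeffding's inequality in Hilbert space (Pinelis, 1994) gives $\Pr(d\|y_j\|^2>\rho)\le2e^{-\rho/2}$. Thus, with probability at least $1-p/4$, all rows satisfy $d\|y_j\|^2\le\rho$. Fix such a $\Xi$.

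Then $\operatorname{tr}\hat A\le\rho$. Moreover, $\hat K$ is the average of $m$ independent copies of $d\,y_jy_j^\top$ with $j$ uniform. These matrices have mean $K$, norm at most $\rho$, and second moment at most $\rho K$. They act on the row space of $Z$, which has dimension at most $d$. The matrix Bernstein inequality (Tropp, 2012) gives

$$\Pr(\|\hat K-K\|>\delta)\le2d\exp\Big(-\frac{m\delta^2}{2\rho\lambda_1+2\rho\delta/3}\Big)\le2d\exp\Big(-\frac{m\delta^2}{3\rho\ell}\Big)\le\frac p4.$$

**Part 3.** In an eigenbasis, write $\hat A=\mathrm{diag}(\Lambda_1,\Lambda_2)$, where $\Lambda_1$ contains the eigenvalues above $\ell/8$. There are at most $8\rho/\ell\le b/8$ of them. Split the rows of $\Omega$ accordingly into $\Omega_1$ and $\Omega_2$.

Since $b\ge32\rho$, (9) with $t=\sqrt\rho$ shows that, except with probability $p/4$, the matrix $\Omega_1$ has a right inverse $\Omega_1^+$ of norm at most one, and $\|\Omega\|\le\sqrt m+2\sqrt b$. For $x\in\mathcal V$, put $z:=\Omega_1^+\Lambda_1^{-s}x$. Then

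$$\|\hat A^s\Omega z-x\|=\|\Lambda_2^s\Omega_2z\|\le(\ell/8)^s(4/\ell)^s\|\Omega\|\,\|x\|=2^{-s}\|\Omega\|\,\|x\|.$$

Both $m$ and $b$ are polynomial in $\rho/\Delta$. A suitable $s=\mathcal O(\mathcal L)$ therefore makes the right side at most $\sqrt\delta\,\|x\|/2$. ∎

### A.2 Proof of Lemma 3

The matrix $\mu^{-1}P(\lambda I-K)$ is self-adjoint in the inner product defined by $\lambda I-K$. Along an eigenvector with eigenvalue $\nu\in[a,2]$, the error of $\alpha_j$ obeys

$$e_{j+1}=(1+\beta-\eta\nu)e_j-\beta e_{j-1},\qquad e_{-1}=e_0.$$

Our parameters give $y:=(1+\beta-\eta\nu)/(2\sqrt\beta)\in[-1,1]$. With $\mathsf U_j$ the Chebyshev polynomials of the second kind,

$$e_j=\beta^{j/2}\big(\mathsf U_j(y)-\sqrt\beta\,\mathsf U_{j-1}(y)\big)e_0.$$

Since $|\mathsf U_j(y)|\le j+1$, we get $|e_j|\le(2j+1)e^{-j\sqrt{2a}}|e_0|$.

Now use $(\Delta/8)I\preceq\lambda I-K\preceq2I$, $\|Z\|\le1$, $\lambda\ge\Delta$ and (2). The error of Solve is at most $C\Delta^{-3}(2J+1)e^{-J\sqrt{2a}}\|r\|$. This is at most $\xi\|r\|$ for a suitable $J=\mathcal O(\sqrt{\delta/\Delta}\,\mathcal L)$. ∎

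### A.3 Proof of Lemma 4

Write $h:=\lambda-\lambda_1$ and suppose that $h\in[\Delta/8,2]$, as holds initially. Applying Lemma 3 $q$ times gives

$$\|u-(\lambda I-A)^{-q}w^0\|\le(h^{-1}+\xi)^q-h^{-q}\le\tfrac\theta2h^{-q}.$$

Therefore $\frac\theta2h^{-q}\le\|u\|\le2h^{-q}$, which implies $h/2\le\hat h\le2h$.

If the loop stops, then $h\le\Delta$. Otherwise $h>\Delta/4$, and the next value of $h$ lies in $[h/2,7h/8]$. This proves the claims about Step 3.

For Step 4, let $\phi$ be the current angle, and assume inductively that $\tan\phi\le1/\theta$. Put $g:=(I-ww^\top)Aw$ and $\kappa:=w^\top(\lambda I-A)w\ge h$. Then

$$\|g\|\le\|(A-\lambda_1I)w\|\le\sin\phi,\qquad w+(\lambda I-A)^{-1}g=\kappa(\lambda I-A)^{-1}w.$$

The last vector has a component of size $(\kappa/h)\cos\phi$ along $v_1$. Because $h\le\Delta$, its orthogonal component has norm at most $(\kappa/2h)\sin\phi$. Solve adds an error of norm at most $\xi\sin\phi$. Since $\kappa/h\ge1$ and $\xi\le\theta/8$, the new angle satisfies

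$$\tan\phi'\le\frac{1/2+\xi}{1-\xi\tan\phi}\tan\phi\le\frac57\tan\phi.\qquad∎$$

### A.4 Rounding the Messages

Local arithmetic remains exact. Round each transmitted number to absolute accuracy $\nu:=(\epsilon/N)^Ce^{-C\mathcal L^2}$. Every estimate above can be arranged with constant slack, so it suffices to bound how these errors are amplified.

**Steps 1 and 2.** These apply $\mathcal O(\mathcal L)$ successive linear maps of norm $e^{\mathcal O(\mathcal L)}$. The vector $z$ in Appendix A.1 has norm at most $e^{\mathcal O(\mathcal L^2)}\|x\|$. The same $z$ therefore proves Part 3 of Lemma 1 for the rounded matrix $\hat A^s\Omega$. An error much smaller than $\delta$ in $Q^\top\hat AQ$ changes $W$ only by a factor close to one in the semidefinite order.

**Solve.** By the Chebyshev formula in Appendix A.2, a perturbation of one step affects the later dual iterates $Z^\top u_j$ by a factor at most $e^{\mathcal O(\mathcal L)}$. The operator in (4) has the form

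$$\mu^{-1}(I+S^\top WSA)(\lambda I-A)=(\lambda/\mu)I+\Theta Z^\top,\qquad \|\Theta\|=e^{\mathcal O(\mathcal L)},$$

and $\lambda/\mu\in[a,2]$. Thus $u_j$ obeys the same stable scalar recurrence, forced by the dual iterates. Its size and its sensitivity are also $e^{\mathcal O(\mathcal L)}$. Normalizing $r$ before each call preserves the relative error bound of Lemma 3.

**Steps 3 and 4.** Step 3 uses only Lemma 3. In Step 4, rounding the gradient adds at most $N\nu e^{\mathcal O(\mathcal L)}$ to a contracting recursion, which is negligible compared with $\sqrt\epsilon$.

All transmitted numbers have magnitude at most $e^{\mathcal O(\mathcal L^2)}$. Hence $\mathcal O(\mathcal L^2+\log(N/\epsilon))$ bits per number suffice. ∎

### A.5 Proof of Lemma 7

Given $v$, the spaces $U\cap v^\perp$ and $V\cap v^\perp$ are the ranges of independent standard Gaussian $(D-1)\times(k-1)$ matrices $G_1$ and $G_2$. We have $2(k-1)\le(1-1/T)(D-1)$. Apply (9) to $[G_1,G_2]$ with $t=\sqrt{D-1}/(4T)$. Since $D\ge CT^2$, with probability at least $0.95$ its singular values lie in

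$$\big[\sqrt{D-1}/(4T),\ 3\sqrt{D-1}\big].$$

Unit vectors $y_1=G_1z_1$ and $y_2=G_2z_2$ then satisfy

$$\|y_1-y_2\|^2\ge\frac{D-1}{16T^2}\big(\|z_1\|^2+\|z_2\|^2\big)\ge\frac1{72T^2}.$$

The largest principal cosine between the two spaces is therefore at most $1-1/(144T^2)$. The norm of $P_U+P_V$ on $v^\perp$ is one plus this cosine, whereas $(P_U+P_V)v=2v$. ∎
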